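# Exploration Cannot Supply Corrective Feedback: A Sharp Threshold for Projected Q-Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with function approximation may fail to repair its errors when it trains on its own data. Kumar, Gupta and Levine (2020) express this through an $\Omega(\gamma^{-H})$ lower bound on the number of exact Bellman projections under on-policy and replay-buffer distributions, and suggest changing the exploration policy as a direction for future work. We determine exactly when exploration is enough. If $\gamma|\mathcal A|>1$, there are MDPs of bounded size, with $Q^*$ exactly linear in the features, on which *all* exploration strategies and replay mixtures produce the same iterates. These iterates can be made to converge arbitrarily slowly, to oscillate, or to diverge. In particular, $\gamma^{-H}$ can be replaced by any function of $H$. If $\gamma|\mathcal A|\le1$, uniform exploration always converges. We then study re-weighting. Even with oracle exploration and oracle weights, the ratio of the largest weight to the smallest must grow linearly with the effective horizon. This is tight when episodes meet a bounded number of aliased pairs, and a ratio of $O(H^2)$ always suffices.

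## 1 Introduction

Approximate dynamic programming (ADP) fits a Q-function to targets computed from its predecessor. Whether errors shrink depends on the distribution used for the fit. Kumar, Gupta and Levine [1] use the term *corrective feedback* for the helpful interaction between data collection and error correction, and argue that ADP often lacks it. Their Theorem 3.1 concerns two-action MDPs with $2^H$ states and features that nearly represent $Q^*$. It states that on-policy and replay-buffer Q-learning can need $\Omega(\gamma^{-H})$ exact projections, if they converge at all.

This leaves the source of the difficulty open. The bound is constant when $H\le 1/(1-\gamma)$ and $\gamma$ is near one. Later examples show outright failure under realizability, but for particular exploration rules [2, 3]. A better explorer, perhaps one that knows where the current errors are, might collect the data needed to remove them.

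We prove that no such explorer exists when $\gamma|\mathcal A|>1$. The MDP is fixed first. The explorer may then know the MDP, $Q^*$ and every iterate, and may change its policy and its replay mixture at each iteration. None of these choices affects the iterates. For two actions, the comparison is as follows.

| | Theorem 3.1 of [1] | This paper, for every $\gamma>1/2$ |
|---|---|---|
| Iterations needed | $\Omega(\gamma^{-H})$ | any prescribed function of $H$ |
| Eventual convergence | not asserted | proved; a variant diverges |
| Behavior policies | derived from the iterates | arbitrary, including oracles |
| Representation of $Q^*$ | approximate | exact |
| Feature dimension | grows with $H$ | independent of $H$ |

The range of $\gamma$ is the largest possible for a statement about all behavior policies. Our second contribution is a pair of lower and upper bounds on how strongly the collected data must be re-weighted to restore convergence.

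## 2 Preliminaries

We consider finite MDPs with states $\mathcal S$, actions $\mathcal A=\{1,\dots,A\}$, transitions $P$, rewards $r$, discount $\gamma\in(0,1)$ and a fixed initial distribution. A row of $P$ may sum to less than one, and the missing mass ends the episode. Every state is reachable, and every episode lasts at most $H$ steps. The *effective horizon* is $H_\gamma=\min\{H,1/(1-\gamma)\}$.

A policy may depend on the history and on a random seed. Its discounted marginal is
$$d^\pi(s,a)=\sum_{t\ge0}\gamma^t\Pr{}_\pi(s_t=s,\ a_t=a).$$
We leave distributions unnormalized, since scaling does not change a least-squares fit. The set $\mathcal D$ of all $d^\pi$ is the convex hull of the marginals of the finitely many deterministic policies.

Given features $\phi(s,a)$, stacked in a matrix $\Phi$, let $\Pi_D$ be the $D$-weighted least-squares projection onto their span. As in [1], we study
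$$Q_{k+1}=\Pi_{D_k}\mathcal B^*Q_k,\qquad (\mathcal B^*Q)(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a').\tag{1}$$
We write $e_k=Q_k-Q^*$.

**Definition 2.1.** A *collected distribution* is an element $\mu\in\mathcal D$ that is positive on every pair. A *$\kappa$-re-weighted distribution* is a pointwise product $\omega\mu$, where $\mu$ is collected and $1\le\omega\le\kappa$.

Collected distributions include the marginals of $\epsilon$-greedy and Boltzmann policies, and all replay mixtures of them. Positivity means that no transition is missing from the data.

An instance is *realizable* if $Q^*=\Phi w^*$ for some $w^*$. It is *normalized* if also $|r|\le1$, $\|\phi\|_2\le1$ and $\|w^*\|_2\le2$. A pair is *tabular* if its indicator lies in the feature span, and *aliased* otherwise. Every projection matches its target at tabular pairs.

## 3 Corrective Feedback under Arbitrary Exploration

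### 3.1 A Didactic Example and Theoretical Analysis

#### 3.1.1 Didactic Example

This subsection gives intuition only, and ignores discounting. Suppose a state with scalar feature $\alpha$ leads to a terminal state with feature $1$, in the style of [4]. If the terminal state has relative weight $q$, one projection multiplies the error by $\alpha/(\alpha^2+q)$. Collected data has $q=1$, so the multiplier is at most $1/2$. Visits to the terminal state correct the error.

Now let the first state lead to a decision tree with $m$ leaves. The maximum in the backup detects an overestimate at any leaf, whereas an episode visits only one. Uniform exploration gives $q=1/m$, which leaves room for amplification. An informed explorer escapes by visiting the overestimated leaf.

To close this escape, we place many trees in sequence and let the state carry a *ledger* with one balance per feature coordinate. Amplification credits the ledger, and a corrective visit debits it. Each leaf's squared feature is proportional to the current balance, so repeated visits in one coordinate become ineffective. The geometric mean of the balances grows regardless of the choices made. A last state spends the surplus, leaving the same ratio of amplification to correction for every policy.

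#### 3.1.2 Theoretical Analysis

**Theorem 3.1 (Lower bound for all collected distributions).** *Suppose $\gamma A>1$. There are constants $H_0$, $c>0$ and $\lambda_0>1$, depending only on $\gamma$ and $A$, with the following property. For each $\lambda\in[1/2,\lambda_0]$ there is a normalized realizable instance, with horizon at most $H_0$ and at most $2^{H_0}$ states, such that, from $Q_0=0$:*

1. *every sequence of collected distributions produces the same iterates;*
2. *$c\lambda^k\le\|Q_k-Q^*\|_\infty\le2^{H_0}\lambda^k$ for all $k\ge0$;*
3. *if $k\ge2$ and $\lambda^k\ge1/2$, every greedy policy of $Q_k$ loses $c/4$ in return.*

*Proof (Sketch).* The full argument is in Appendix A. The error in the aliased coordinates is a single pulse that moves around a cycle. The policy enters both sides of the normal equations through the same expected ledger balance, which cancels. ∎

The next result shows that the threshold is exact. Its contraction estimate is a standard weighted-norm argument (compare [5, 6]).

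**Theorem 3.2 (Converse).** *Suppose $\gamma A\le1$. On every realizable instance, taking each $D_k$ to be the marginal $\mu$ of the uniform policy gives $Q_k\to Q^*$ and $\|e_k\|_{2,\mu}\le(\gamma A)^{k/2}\|e_0\|_{2,\mu}$.*

The proof is in Appendix B.1. Thus exploration can ensure convergence on all realizable instances **if and only if** $\gamma|\mathcal A|\le1$.

### 3.2 Consequences

Taking $\lambda=1$ in Theorem 3.1 gives permanent oscillation, and taking $\lambda>1$ gives divergence. Values just below one strengthen the bound of [1].

**Corollary 3.1.1 (Arbitrarily slow convergence).** *Let $\gamma>1/2$, and let $K(H)\ge1$ be any function. For every $H\ge H_0$ there is a realizable instance with $2^H$ states, two actions and feature dimension independent of $H$, with the following property. From $Q_0=0$, every sequence of collected distributions converges to $Q^*$, but needs more than $K(H)$ projections to bring the sup-norm error below $c/2$.*

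*Proof.* Take $\lambda=2^{-1/K(H)}$ and pad the state space as described at the end of Appendix A. ∎

### 3.3 Bounded Re-weighting

Prioritized replay and DisCor [1] multiply the collected distribution by weights. The instance above relies on an exact cancellation, so one might expect mild weights to remove the problem. A second construction rules this out.

**Theorem 3.3 (Lower bound for bounded weights).** *Let $1\le\kappa\le H_\gamma/13000$. There is a normalized realizable instance with two actions, horizon at most $H$, $O(H_\gamma^2)$ states and at most two aliased pairs per episode, with the following property. From $Q_0=0$, every sequence of $\kappa$-re-weighted distributions satisfies*
$$\|Q_k-Q^*\|_\infty\ge\tfrac15\,(5/4)^{\lfloor(k-3)/H_\gamma\rfloor}\qquad(k\ge3).$$
*For each $k\ge3$, every greedy policy of $Q_k$ loses $1/5$ in return.*

*Proof (Sketch).* The full argument is in Appendix B.2. Paths of different lengths copy one overestimate into $\Theta(H_\gamma)$ successive iterations. Each copy is stored in its own feature direction, and delay lines bring the copies back together. An episode enters at most one line, so each direction receives only an $O(\kappa/H_\gamma)$ correction. ∎

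## 4 Distributions That Restore Corrective Feedback

We now show that Theorem 3.3 has the right order on its class of instances. The distributions in this section may depend on $Q^*$, as in the lower bounds and in the oracle version of DisCor.

### 4.1 Polynomial Weights

Let $d_{\min}=\min_{s,a}\max_\pi d^\pi(s,a)$.

**Theorem 4.1.** *Consider a realizable instance in which each episode meets at most $\ell\ge1$ aliased pairs. If $\kappa\ge12\,\ell H_\gamma$, then for every $Q_0$ there are $\kappa$-re-weighted distributions for which*
$$\|e_k\|_\infty^2\le\frac3{d_{\min}}\Big(1-\frac1{4H_\gamma}\Big)^k\|e_0\|_\infty^2.$$
*In particular, $\kappa=12H^2$ always suffices.*

*Proof (Sketch).* The full argument is in Appendix C.1. We give weight $\kappa$ to the pairs where the fit leaves the interval between $Q^*$ and its target, and explore toward those pairs. A fixed-point theorem makes these choices consistent with the resulting fit. The update then contracts a norm defined by optimal stopping. ∎

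### 4.2 Unrestricted Weights

The appendix of [1] gives a $\mathrm{poly}(H)$ upper bound for its tree family. With unrestricted oracle weights, $H$ projections suffice on every instance, even without realizability.

**Theorem 4.2.** *Let $\varepsilon>\min_w\|\Phi w-Q^*\|_\infty$ and $E>\|e_0\|_\infty$. There are positive distributions $D_k$ such that $\|e_k\|_\infty<\max\{\varepsilon,\gamma^kE\}$ for all $k$, and $\|e_k\|_\infty<\varepsilon$ for all $k\ge H$.*

*Proof (Sketch).* The full argument is in Appendix C.2. We minimize a logarithmic barrier for a box around $Q^*$. Its first-order condition is a weighted normal equation. ∎

## 5 Related Work

Divergence of bootstrapping under a mismatched distribution is classical [4, 7]. For policy evaluation, on-policy weighting restores stability [5]. For control, Melo, Meyn and Ribeiro [6] give a sufficient condition on a fixed behavior policy, and Meyn [8] proves boundedness of incremental Q-learning under suitable exploration.

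Besides [1], the closest negative results are those of Gopalan and Thoppe [2] and Mehta and Meyn [3]. The former exhibit suboptimal limits of linear DQN with $\epsilon$-greedy exploration. The latter show that a realizable problem can have several projected Bellman solutions. Both study specified exploration rules, whereas our instances defeat all adaptive rules at once. Exponential lower bounds under linear realizability, such as [9], count queries to an unknown MDP. Here the MDP is known and every expectation is exact.

On the positive side, Kolter [10] chooses sampling distributions that stabilize off-policy evaluation. DisCor [1] and Liu et al. [11] derive weights from relaxations of a one-step objective. Van der Laan and Kallus [12] prove local convergence of soft fitted Q-iteration with occupancy weights, and make it global by annealing the backup temperature. Their continuation to hard backups uses this warm start and an action-gap margin. We keep the hard backup throughout, and our lower-bound instances have tied actions.

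Several tools in the proofs are borrowed. The rewards use potential-based shaping [13]. The ledger is inspired by Blackwell approachability [14] and proportional betting [15]. The weights of Theorem 4.1 resemble asymmetric least squares [16]. Theorem 4.2 uses the idea behind iteratively re-weighted least squares.

## 6 Discussion, Future Work and Open Problems

Above the threshold $\gamma|\mathcal A|=1$, no method of collecting episodes makes exact projected Q-iteration reliable under realizability. Re-weighting does. With a fixed bound $\ell\ge2$ on the aliased pairs per episode, the required weight ratio is $\Theta(H_\gamma)$. Without that bound it lies between $\Omega(H_\gamma)$ and $O(HH_\gamma)$, and its order remains open.

Our hard instances use stochastic transitions, and the constants $H_0$ and $1/c$ are large. The results concern full projections and do not address small incremental updates. The upper bounds use $Q^*$. Finding weights with comparable guarantees that can be estimated from samples is a natural next problem.

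# Appendices

## A Detailed Proof of Theorem 3.1

**Conventions for both lower bounds.** There are two kinds of state. At a *private* state, each action has a one-hot feature in a coordinate used nowhere else. At a *shared* state $s$, all actions have the same reward, transition and feature $\phi(s)$. These features lie in a separate block of coordinates. A projection therefore copies the target at private states and solves one regression on the shared states.

Episodes start at a private state $s_0$ with no predecessors. At every other state we set
$$r(s,a)=f(s)-\gamma\sum_{s'}P(s'|s,a)f(s')\tag{2}$$
for a function $f$ to be specified. Backward induction gives $Q^*(s,a)=f(s)$ for $s\ne s_0$. Hence, in a realizable instance,
$$e_{k+1}=\Pi_{D_k}(\gamma PV_k),\qquad V_k(s):=\max_ae_k(s,a).\tag{3}$$
In these constructions, "target" means $\gamma PV_k$. We write $x_k$ for the shared block of the parameter error, so that $e_k(s,a)=\langle\phi(s),x_k\rangle$ at shared states.

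**Step 1: Parameters.** Since $\gamma A>1$, there is an integer $b\ge1$ with $\gamma(\gamma A)^b\ge256$. Put
$$m=A^b,\qquad p=b+1,\qquad\theta=\sqrt{\gamma^p/8},\qquad\beta=\theta^2/16,\qquad\lambda_0=2^{1/p}.$$
Then $\beta<1/2$ and $\beta m\ge2$. Because $\lambda^p\le2$, the equation
$$\alpha\theta=\lambda^p(\alpha^2+\beta)\tag{4}$$
has real positive roots with product $\beta$. Let $\alpha<1$ be the smaller root. Coordinates are indexed by $\mathbb Z_m$, with standard basis $u_0,\dots,u_{m-1}$.

**Step 2: The ledger.** Start from $W^0=(1,\dots,1)$. Given $\xi\in\{0,1\}^m$ and $i\in\mathbb Z_m$ in round $n$, set
$$W^{n+1}_j=\big(1-\tfrac12\xi_j\mathbf 1\{j=i\}\big)W^n_j+\beta W^n_{j-1}.\tag{5}$$

**Lemma A.1.** *Let $N=m+\lceil\log(2\beta^{-m})/\log(1+\beta/2)\rceil$. For every sequence of pairs $(\xi,i)$, all entries of $W^N$ are at least $2$.*

*Proof.* Let $G$ denote the geometric mean. For positive vectors, $G(v+v')\ge G(v)+G(v')$. Indeed, apply the AM–GM inequality to $v/(v+v')$ and $v'/(v+v')$ and add. At most one entry is halved in (5), so
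$$G(W^{n+1})\ge(2^{-1/m}+\beta)G(W^n)\ge(1-\tfrac1m+\beta)G(W^n)\ge(1+\beta/2)G(W^n).$$
Thus some entry of $W^{N-m}$ is at least $2\beta^{-m}$. Equation (5) also gives $W_j^{n+1}\ge\beta\max\{W_j^n,W_{j-1}^n\}$. Applying this $m$ times proves the lemma. ∎

**Step 3: MDP construction.** Let $M=mp$. An episode passes through the following parts. To each shared state we attach a vector $\psi\in\mathbb R^m$.

- *Start.* At $s_0$, action $1$ gives reward $0$ and leads to $o_1$. Every other action gives reward $c/4$ and ends the episode.
- *Waiting chain.* The states $o_1,\dots,o_M$ are private. At $o_l$, action $1$ leads to the entry state. The other actions lead to $o_{l+1}$, or to the entry state if $l=M$.
- *Entry.* This state is shared, has $\psi=u_0$, and leads to round $0$.
- *Rounds $n=0,\dots,N-1$.* The transition into a round draws a fresh uniform $\xi\in\{0,1\}^m$. The round begins at a shared *reader* state with
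$$\psi=\alpha\sum_j(2\xi_j-1)\sqrt{W^n_j}\;u_{j+1}.$$
The reader leads to the root of a complete $A$-ary tree of depth $b$. Internal nodes are private, and the action selects the child. Leaf $i\in\mathbb Z_m$ is shared, with
$$\psi=\xi_i\sqrt{W^n_i/2}\;u_i.$$
From the leaf, the ledger is updated by (5) and the episode proceeds to the next round, or to the closing state if $n=N-1$.
- *Closing.* A fresh uniform $\xi$ is drawn. The episode visits a shared state with
$$\psi=\sum_j(2\xi_j-1)\sqrt{W^N_j-1-\mathbf 1\{j=0\}}\;u_j$$
and ends. The square roots are real by Lemma A.1.

States after the entry record all draws and tree choices made so far. Each such state therefore determines the ledger and its distance $t(s)$ from the entry. Define
$$\phi(s)=\eta\,\gamma^{-t(s)/2}\psi(s),\qquad c=\eta(\gamma/2)^{M+1},$$
where $\eta>0$ is small enough that $\|\phi(s)\|_2\le1/2$ for all shared states and all $\alpha\le1$.

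In (2), take $f(s)=-\langle\phi(s),u_0\rangle$ on shared states and $f=0$ on private states. The parameter $w^*$ equals $-u_0$ on the shared block, $c/4$ on the coordinates of $(s_0,a)$ with $a\ne1$, and zero elsewhere. The instance is realizable and normalized. Its states, transitions and $\eta$ do not depend on $\lambda$. Choose $H_0$ to bound both its horizon and $\log_2|\mathcal S|$.

Since $Q_0=0$, we have $x_0=u_0$, and $e_0$ vanishes at all private states other than $s_0$.

**Step 4: The Gram matrix.** Fix any collected distribution $\mu=d^\pi$, and write $\mu(s)=\sum_a\mu(s,a)$. Let $\tau$ be the time at which the entry is visited, and put
$$R_j=\mathbb E_\pi\Big[\gamma^\tau\sum_{n<N}W^n_j\Big].$$
Episodes that miss the entry contribute zero. Positivity of $\mu$ gives $R_j>0$.

A visit to a shared state contributes $\eta^2\gamma^\tau\psi\psi^\top$ to the Gram matrix. Each $\xi$ is independent of the preceding history, so readers and closing states have diagonal expected contributions. The contributions of the entry and the leaves are diagonal already.

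In coordinate $j$, the readers contribute $\eta^2\alpha^2R_{j-1}$. For the other shared states, telescoping (5) gives, along every path,
$$\mathbf 1\{j=0\}+\sum_{n<N}\psi_j(\text{leaf of round }n)^2+\big(W^N_j-1-\mathbf 1\{j=0\}\big)=\beta\sum_{n<N}W^n_{j-1}.$$
Therefore
$$\sum_{s\text{ shared}}\mu(s)\phi(s)\phi(s)^\top=\eta^2(\alpha^2+\beta)\sum_jR_j\,u_{j+1}u_{j+1}^\top.\tag{6}$$

**Step 5: The targets.** Consider the update from $x_k$ to $x_{k+1}$ under $\mu$. Closing states have target zero. So do the entry and the leaves, because the feature of their successor has mean zero.

Errors pass through the private tree nodes by exact backups. A reader therefore has target zero if $k<b$, and otherwise has target
$$\gamma^p\max_i\langle\phi(\text{leaf }i),x_{k-b}\rangle.$$
In particular, $x_1=\dots=x_b=0$.

Suppose $k\ge b$ and $x_{k-b}=zu_j$ with $z\ge0$. A reader at distance $t$ has its leaves at distance $t+p$, so in round $n$ its target is
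$$\gamma^p\cdot\eta\gamma^{-(t+p)/2}z\,\xi_j\sqrt{W^n_j/2}=2\theta\eta\,\gamma^{-t/2}z\,\xi_j\sqrt{W^n_j}.$$
Since $\mathbb E[(2\xi_l-1)\xi_j]=\frac12\mathbf 1\{l=j\}$,
$$\sum_{s\text{ shared}}\mu(s)\phi(s)\,\mathrm{target}(s)=\eta^2\alpha\theta z\,R_j\,u_{j+1}.\tag{7}$$
Equations (4), (6) and (7) give $x_{k+1}=\lambda^pz\,u_{j+1}$, whatever $\mu$ is. By induction,
$$x_k=\begin{cases}\lambda^ku_{k/p}&\text{if }p\mid k,\\0&\text{otherwise.}\end{cases}\tag{8}$$
Private values are exact backups of the previous iterate. This proves claim 1.

**Step 6: Error and return.** By (8), shared errors at iteration $k$ are at most $\lambda^k$ in absolute value. Unrolling (3) bounds a private error by a shared error from the preceding $H_0$ iterations or, if $k\le H_0$, by $\|e_0\|_\infty\le1$. Since $\lambda\ge1/2$, both are at most $2^{H_0}\lambda^k$.

For the lower bound, the entry has error $\eta\ge c$ at $k=0$. For $k\ge1$, choose $1\le l\le\min\{k,M\}$ with $M\mid k-l$. Then $x_{k-l}=\lambda^{k-l}u_0$. Following the waiting chain to $o_l$ and using $\lambda\le2$,
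$$V_k(o_1)\ge\gamma^lV_{k-l}(\text{entry})=\gamma^l\eta\lambda^{k-l}\ge\eta(\gamma/2)^M\lambda^k\ge c\lambda^k.$$
This proves claim 2.

For $k\ge2$, the same estimate gives $Q_k(s_0,1)=\gamma V_{k-1}(o_1)\ge c\lambda^k$, while $Q_k(s_0,a)=c/4$ for $a\ne1$. If $\lambda^k\ge1/2$, a greedy policy takes action $1$. Its return is then $0$ by (2), whereas the optimal return is $c/4$. This proves claim 3. ∎

**Padding.** To obtain exactly $2^H$ states, let the actions $a\ne1$ at $s_0$ lead uniformly to the required number of new terminal states, each with zero reward and zero features. These states have zero error and do not affect any projection.

**A note on undiscounted buffers.** If data are weighted by undiscounted visit counts, remove the factors $\gamma^{-t(s)/2}$ and $\gamma^\tau$ and take $\theta=\gamma^p/\sqrt8$. The condition $\beta m\ge2$ then holds for large $b$ whenever $\gamma^2A>1$, and the rest of the proof is unchanged.

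## B Remaining Proofs from Section 3

### B.1 Proof of Theorem 3.2

For any $Q$, put $e=Q-Q^*$ and $y=\mathcal B^*Q-Q^*$. The inequality $|\max_aQ-\max_aQ^*|\le\max_a|e|$ and Jensen's inequality give
$$y(s,a)^2\le\gamma^2\sum_{s'}P(s'|s,a)\max_{a'}e(s',a')^2.\tag{9}$$
The marginal of the uniform policy satisfies $\gamma\sum_{s,a}\mu(s,a)P(s'|s,a)\le\mu(s')=A\mu(s',a')$. Hence $\|y\|_{2,\mu}^2\le\gamma A\|e\|_{2,\mu}^2$. By realizability, the next error is $\Pi_\mu y$. This proves the stated bound, and convergence when $\gamma A<1$.

If $\gamma A=1$, the norms $\|e_k\|_{2,\mu}$ are nonincreasing, with some limit $L$. Let $\bar Q$ be a limit point of $(Q_k)$. By continuity, every iterate started from $\bar Q$ has error norm exactly $L$. No projection along this orbit reduces the norm, so each leaves its argument unchanged. The orbit thus consists of exact Bellman backups and reaches $Q^*$ in $H$ steps. Hence $L=0$. ∎

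### B.2 Proof of Theorem 3.3

**Parameters.** Let $T+1$ be the largest power of two not exceeding $H_\gamma/4$, and put $L=T-2$. Then
$$\gamma^{2T}\ge1-2T(1-\gamma)\ge\tfrac12,\qquad L>H_\gamma/8-3\ge1512\kappa.\tag{10}$$
Let $Z$ be the binary vector space with $T+1$ elements, and let $\chi_1,\dots,\chi_T:Z\to\{\pm1\}$ be its nontrivial characters. Under uniform $z\in Z$, these are pairwise independent uniform signs. For $g\in\mathbb R^Z$, write $\|g\|^2=\mathbb E_z\,g(z)^2$ and
$$\hat g(l)=2\,\mathbb E_z[g\chi_l]=\mathbb E[g\mid\chi_l=1]-\mathbb E[g\mid\chi_l=-1].$$
Bessel's inequality gives $\sum_l\hat g(l)^2\le4\|g\|^2$.

**MDP construction.** We use the conventions of Appendix A, with shared block $\mathbb R^Z$.

- At $s_0$, action $1$ gives reward $0$ and leads to a uniformly random reader $z\in Z$. Action $2$ gives reward $1/5$ and ends the episode.
- Reader $z$ is shared, has the $z$-th basis vector as its feature, and leads to $(z,1)$.
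- The states $(z,l)$, for $1\le l\le T$, are private. Action $2$ leads to $(z,l+1)$, or ends the episode if $l=T$. Action $1$ leads to a common *hub* with probability $\gamma^{T-l}\mathbf 1\{\chi_l(z)=1\}$, and otherwise ends the episode.
- The hub is private. Both actions lead to the start of a uniformly random line $l\in\{1,\dots,L\}$.
- Line $l$ is a path of $\delta_l=T-1-l$ states, along which both actions advance. All but the last state are private. The last is shared and terminal, with feature $\phi_l$ defined by $\langle\phi_l,x\rangle=\frac32\gamma^{l-2T}\hat x(l)$.

In (2), take $f=-1$ at the hub and $f=0$ elsewhere. The instance is realizable. It is normalized because $\|\phi_l\|_2\le6/\sqrt{T+1}\le1$. It has $O(T^2)$ states and horizon at most $2T+1\le H$, and each episode visits at most two shared states.

**The recursion.** Let $v_k=V_k(\text{hub})$ and $g_k=\gamma^{-(T+1)}x_k$. Then $v_0=1$ and $g_0=0$. Set $v_k=0$ and $g_k=0$ for $k<0$.

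Unrolling (3) through the states $(z,l)$, the target at reader $z$ in the regression that produces $x_k$ is $\gamma^{T+1}y_k(z)$, where
$$y_k(z)=\max\big(\{0\}\cup\{v_{k-1-l}:1\le l\le T,\ \chi_l(z)=1\}\big).\tag{11}$$
Unrolling through the lines gives
$$v_k=\frac3{2L}\sum_{l=1}^L\hat g_{k-\delta_l}(l)\qquad(k\ge1).\tag{12}$$

**Lemma B.1.** *For every choice of $\kappa$-re-weighted distributions, $\|g_k-y_k\|\le\|y_k\|/84$.*

*Proof.* Both vectors vanish for $k\le0$, so let $k\ge1$. Let $\sigma>0$ be the total mass of the readers under the underlying collected distribution. This mass is split equally among them.

An exit from $(z,l)$ reaches the hub $l+1$ steps after the reader, with probability at most $\gamma^{T-l}$. So the hub has mass at most $\sigma\gamma^{T+1}$, and the end of line $l$ has mass at most $\sigma\gamma^{2T-l}/L$. The ends of lines have target zero. After rescaling, $g_k$ therefore minimizes
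$$\mathbb E_z[\omega(z)(g(z)-y_k(z))^2]+\sum_{l\le L}\nu_l\,\hat g(l)^2,$$
where $\omega\ge1$ and $0\le\nu_l\le\frac94\kappa\gamma^{l-2T}/L\le9\kappa/(2L)$.

Testing the normal equations against $h=y_k-g_k$ yields
$$\|h\|^2\le\mathbb E_z[\omega h^2]=\sum_l\nu_l\big(\hat y_k(l)-\hat h(l)\big)\hat h(l)\le\frac{18\kappa}L\|y_k\|\,\|h\|.$$
By (10), $18\kappa/L\le1/84$. ∎

**Main argument.** Put $a_n=v_{nT}$, so that $a_0=1$. We prove by strong induction on time that
$$a_n\ge\tfrac54a_{n-1}\quad(n\ge1),\qquad v_k\le a_n/7\quad(nT<k<(n+1)T).\tag{13}$$

Call $\{j-1-l:1\le l\le T\}$ the *window* of $y_j$, and say that time $j-1-l$ is in position $l$. Suppose (13) is known up to the last time in this window. If all its times are negative, then $y_j=g_j=0$.

Otherwise the window contains exactly one multiple $n'T$ of $T$, and $n'\ge0$. Let $l_*$ be its position and let $a=a_{n'}$. By (13), all other values in the window are at most $a/7$. So (11) gives $y_j=a$ where $\chi_{l_*}=1$, and $0\le y_j\le a/7$ elsewhere. Pairwise independence then gives
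$$\hat y_j(l_*)\ge\tfrac67a,\qquad\hat y_j(l)\le\tfrac1{14}a\quad(l\ne l_*),\qquad\mathbb E_z\,y_j\ge\tfrac12a.$$
Lemma B.1 gives $\|g_j-y_j\|\le a/84$, and hence
$$\hat g_j(l_*)\ge\tfrac56a,\qquad\hat g_j(l)\le\tfrac2{21}a\quad(l\ne l_*),\qquad\mathbb E_z\,g_j\ge\tfrac{41}{84}a.\tag{14}$$

Now consider (12) at time $k\ge1$. The window of $y_{k-\delta_l}$ lies strictly before $k$, and its position $l$ is time $k-T$, for every $l\le L$.

- If $k=nT$, then $l=l_*$ in every term. So $v_k\ge\frac32\cdot\frac56a_{n-1}=\frac54a_{n-1}$.
- If $nT<k<(n+1)T$, then each term either vanishes or has $l\ne l_*$ and $a\le a_n$. So $v_k\le\frac32\cdot\frac2{21}a_n=a_n/7$.

This proves (13).

For $k\ge3$, the window of $y_{k-1}$ contains $nT$ with $n=\lfloor(k-3)/T\rfloor$. By (10) and (14),
$$Q_k(s_0,1)=\gamma^{T+2}\,\mathbb E_z\,g_{k-1}\ge\tfrac{41}{168}a_n>\tfrac15(5/4)^n.$$
Since $Q^*(s_0,1)=0$, $Q_k(s_0,2)=Q^*(s_0,2)=1/5$ and $T\le H_\gamma$, both claims follow. ∎

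## C Proofs from Section 4

### C.1 Proof of Theorem 4.1

**Step 1: A stopping norm.** Let $\zeta=\gamma(1+1/H)$, so that $\gamma^t\le\zeta^t\le3\gamma^t$ for $t\le H$. Define
$$\|g\|_*^2=\sup_{\pi,\tau}\mathbb E_\pi\big[\zeta^\tau g(s_\tau,a_\tau)^2\big].$$
Here $\tau$ ranges over stopping times that may observe the current action, and an episode that ends before $\tau$ contributes zero. The bounded horizon excludes repeated states, so
$$d_{\min}\|g\|_\infty^2\le\|g\|_*^2\le3\|g\|_\infty^2.\tag{15}$$

Put $y=\mathcal B^*Q_k-Q^*$. Given $(\pi,\tau)$, continue for one more step, choose an action maximizing $|e_k|$, and stop. With (9), this shows
$$\|y\|_*^2\le\frac{\gamma^2}\zeta\|e_k\|_*^2=\frac{\gamma H}{H+1}\|e_k\|_*^2\le\Big(1-\frac1{2H_\gamma}\Big)\|e_k\|_*^2.\tag{16}$$

**Step 2: Choosing the distribution.** For $(\nu,\omega)$ in $\mathcal K=\mathcal D\times[1,\kappa]^{\mathcal S\times\mathcal A}$, set
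$$\mu=\tfrac12(\nu+d^{\mathrm{unif}}),\qquad x=\Pi_{\omega\mu}y,\qquad q=x(x-y),$$
where the product is pointwise. Write $q^+$ and $q^-$ for the positive and negative parts of $q$. The distribution $\mu$ is collected, and $q$ is continuous in $(\nu,\omega)$.

Map $(\nu,\omega)$ to the set of maximizers of $\langle\nu',q^+\rangle+\langle\omega',q\rangle$ over $(\nu',\omega')\in\mathcal K$. This correspondence has a closed graph and nonempty convex values. Kakutani's theorem [17] states that such a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point.

At a fixed point, $\nu$ maximizes $\langle\cdot,q^+\rangle$ over $\mathcal D$. Also, $\omega=\kappa$ where $q>0$ and $\omega=1$ where $q<0$. Take $D_k=\omega\mu$. By realizability, $e_{k+1}=x$.

**Step 3: Bounding the projection.** Orthogonality gives $\langle\omega\mu,q\rangle=0$, that is, $\kappa\langle\mu,q^+\rangle=\langle\mu,q^-\rangle$. We have $q^-\le y^2/4$ everywhere, and $q=0$ at tabular pairs. The first, second, …, $\ell$-th visits to aliased pairs are stopping times. Thus $\langle\mu,q^-\rangle\le\ell\|y\|_*^2/4$, and for every policy $\pi$,
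$$\langle d^\pi,q^+\rangle\le\langle\nu,q^+\rangle\le2\langle\mu,q^+\rangle\le\frac\ell{2\kappa}\|y\|_*^2.$$
Pointwise, $x^2=y^2+2q-(x-y)^2\le y^2+2q^+$. Therefore
$$\|x\|_*^2\le\|y\|_*^2+6\max_\pi\langle d^\pi,q^+\rangle\le\Big(1+\frac{3\ell}\kappa\Big)\|y\|_*^2\le\Big(1+\frac1{4H_\gamma}\Big)\|y\|_*^2.$$
Combining this with (16) gives $\|e_{k+1}\|_*^2\le(1-\frac1{4H_\gamma})\|e_k\|_*^2$. Iterating and applying (15) proves the theorem. ∎

### C.2 Proof of Theorem 4.2

**Lemma C.1.** *Let $R$ be a function on pairs with $R\ge\varepsilon$. If $|\mathcal B^*Q-Q^*|<R$ pointwise, then some positive $D$ satisfies $|\Pi_D\mathcal B^*Q-Q^*|<R$ pointwise.*

*Proof.* Index the pairs by $i$. Put $y=\mathcal B^*Q-Q^*$ and $F_i(t)=-\log(R_i^2-t^2)$. Minimize
$$\sum_i\big[F_i(x_i)-F_i'(y_i)x_i\big]$$
over vectors $x=\Phi w-Q^*$ with $|x|<R$. This set is bounded and relatively open, and it is nonempty by the choice of $\varepsilon$. The objective tends to infinity at its boundary, so a minimizer exists. The first-order condition is $\sum_i(F_i'(x_i)-F_i'(y_i))\phi_i=0$.

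Direct calculation gives
$$F_i'(x_i)-F_i'(y_i)=D_i(x_i-y_i),\qquad D_i=\frac{2(R_i^2+x_iy_i)}{(R_i^2-x_i^2)(R_i^2-y_i^2)}>0.$$
The first-order condition is thus the normal equation for $Q^*+x=\Pi_D\mathcal B^*Q$. ∎

Define the *height* of a pair as the largest number of steps an episode can last from that pair, counting the pair itself. Heights lie in $\{1,\dots,H\}$, and pairs at a successor state have smaller height. Let $R_k=\varepsilon$ on pairs of height at most $k$, and $R_k=\max\{\varepsilon,\gamma^kE\}$ on all other pairs. Then $|e_0|<R_0$.

Suppose $|e_k|<R_k$. We have $|\mathcal B^*Q_k-Q^*|\le\gamma P\max_a|e_k|$. The right side is below $\varepsilon$ on pairs of height at most $k+1$, and below $\max\{\varepsilon,\gamma^{k+1}E\}$ everywhere. Lemma C.1 therefore supplies $D_k$ with $|e_{k+1}|<R_{k+1}$. Both claims follow by induction. ∎
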